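\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[sf,bf]{titlesec}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\nn}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dH}{d_{\mathsf{H}}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathsf{F}}
\newcommand{\mmse}{\mathsf{mmse}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries Exact Risk and Minimax Optimality of the Hamming Prior\\[.5ex] for Shuffled Data Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
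\vskip2ex

\begin{abstract}
When two files are merged by record linkage, some responses may be attached to the wrong predictors. Wang, Ben-David and Slawski proposed to repair such data with the MAP estimator under a Hamming prior on permutations. For linear regression with Gaussian design, $n$ observations and at most $k$ mismatches, their bound on the squared error is of the order $(1+\sqrt{S})\,k\log(en/k)$ times the noise variance, where $S$ is the signal-to-noise ratio. In this paper, we determine the risk of this estimator and compare it with that of all other estimators. A concentration parameter that does not depend on $S$ is shown to yield the minimax rate for all $n$, $k$ and $S$. This rate peaks at $S\asymp\log(en/k)$ and then decreases to zero. For $\log^2 n\ll k\ll n$, we obtain an explicit formula for the risk that is asymptotically exact uniformly in $S$. If in addition $S\ll k^2$, we identify the minimax risk including its constant, and show that the MAP estimator attains it with a concentration parameter $(1+o(1))\log(en/k)$. Reducing that parameter by a constant factor can inflate the risk by a power of $n/k$.
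\end{abstract}

\section{Introduction}\label{sec:intro}
Linked data sets often contain pairs $(\mathbf{x}_i,y_i)$ whose two parts belong to different units. A standard model for this situation is
\begin{equation}\label{eq:model}
y_i=\mu_{\pi^*(i)}+\sigma_*\eps_i,\qquad \mu_i=\mathbf{x}_i^{\top}\beta^*,\qquad \mathbf{x}_i\sim N(0,I_d),\quad \eps_i\sim N(0,1),\quad 1\le i\le n,
\end{equation}
where all $\mathbf{x}_i$ and $\eps_i$ are independent and $\pi^*$ is a fixed unknown permutation. Recovering $\pi^*$ requires a very large signal-to-noise ratio $S=\nn{\beta^*}^2/\sigma_*^2$ \cite{PWC18}: the thresholds for exact and almost exact recovery are $n^4$ and $n^2$ \cite{LWX24}; see \cite{KNW22,FWY26} for the related problem of matching noisy point sets. At moderate $S$, the natural target is instead the mean vector $\Pi^*\mu$. For unrestricted $\pi^*$ and $\beta^*$, its minimax squared error is of the order $n\sigma_*^2$ \cite{PWC17}, which is no better than the error of the raw responses.

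More can be achieved if $\pi^*$ moves at most $k$ indices \cite{SB19}. Wang, Ben-David and Slawski \cite{WBS} express this knowledge through the Hamming prior $p(\pi)\propto\exp(-\gamma\,\dH(\pi,\id))$, whose MAP estimator $\wh\Pi$ solves a linear assignment problem. Their main result \cite[Theorem 1]{WBS} treats $\beta^*$ and $\sigma_*$ as known. It states that if $\gamma\ge216\sqrt S\log(en/k)$, then with probability $1-O(1/n)$,\footnote{The last term is printed as $\sqrt{2\gamma}$ in the arXiv version of \cite{WBS}. The argument given there and the discussion of the theorem correspond to $\sqrt{2k\gamma}$. With either reading, the bound diverges as $S\to\infty$.}
\begin{equation}\label{eq:old}
\dH(\wh\Pi,I_n)\le2k,\qquad \nn{(\wh\Pi-\Pi^*)\mu}\le\sigma_*\big(17\sqrt{k\log(en/3k)}+\sqrt{2k\gamma}\big).
\end{equation}
Subsequently, Chakraborty and Datta \cite{CD24} obtained a squared contraction radius of the order $k\log n$ for a fractional posterior supported on a Hamming ball. Ota and Imaizumi \cite{OI26} proved exact recovery by a Hamming-penalized assignment when the mismatched rows are well separated. Since $\Pi^*\mu-\mu$ is $k$-sparse, one can also ignore the permutation structure and threshold the residuals, which has worst-case risk $(2+o(1))\sigma_*^2k\log(n/k)$ \cite{DJHS92,J19}. These results do not identify the smallest achievable error in \eqref{eq:model}, nor the best choice of $\gamma$.

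The present paper addresses both questions in the setting of \cite{WBS}. We show that the MAP estimator with $\gamma=30\log(en/k)$ is minimax up to a universal constant for all $n$, $k$ and $S$, and that the upper bound tolerates estimated $\beta^*$ and $\sigma_*$. We then compute the risk of the MAP estimator up to a factor $1+o(1)$, uniformly in $S$. Finally, for $\log^2n\ll k\ll n$ and $S\ll k^2$, we prove that no estimator improves on the MAP estimator with a suitable $\gamma\sim\log(en/k)$, even in the leading constant.

\vskip1.5ex
\noindent{\bfseries Paper organization}. In $\S$\ref{sec:approach}, we define the risk and introduce the two functions that describe it. The main results are stated and discussed in $\S$\ref{sec:theory}, and $\S$\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\vskip1.5ex
\noindent{\bfseries Notations}. The following symbols recur throughout.
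{\small
\begin{center}
\begin{tabular}{|ll|ll|}
\hline
$\mathcal{P}(n)$ & permutations of $[n]=\{1,\ldots,n\}$ & $S$ & signal-to-noise ratio, $S>0$\\
$\dH$ & Hamming distance & $L$ & $\log(en/k)$\\
$\mathcal{P}_k(n)$ & $\{\pi\in\mathcal{P}(n):\dH(\pi,\id)\le k\}$ & $\Delta$ & a $N(0,2S)$ random variable\\
$\Pi$ & matrix of $\pi$, $(\Pi\mu)_i=\mu_{\pi(i)}$ & $\phi,\Phi$ & $N(0,1)$ density and CDF\\
$\mathbf{X},\mathbf{Y}$ & design matrix, response vector & $\nn{\cdot}$ & Euclidean norm\\
$\I$ & indicator function & $x_+$ & $\max\{x,0\}$\\
\hline
\end{tabular}
\end{center}}
\noindent{\bfseries Conventions}. We always assume $2\le k\le n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, which are universal unless stated otherwise. In asymptotic statements, $n\to\infty$ and $k,\gamma,S,\pi^*$ may depend on $n$; $a\ll b$ means $a=o(b)$.

\section{Approach}\label{sec:approach}
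\subsection{MAP estimator and minimax risk}
Under the Hamming prior, the MAP estimator is
\begin{equation}\label{eq:map}
\wh\Pi\in\argmin_{\Pi\in\mathcal{P}(n)}\Big\{\frac{1}{2\sigma_*^2}\nn{\mathbf{Y}-\Pi\mathbf{X}\beta^*}^2+\gamma\,\dH(\Pi,I_n)\Big\}.
\end{equation}
We use the same loss as in \eqref{eq:old} and put
\[
R(\wh\Pi,\pi^*)=\frac{\E\nn{(\wh\Pi-\Pi^*)\mu}^2}{\sigma_*^2},\qquad
R^*(n,k,S)=\inf_{\wh\theta}\max_{\pi^*\in\mathcal{P}_k(n)}\frac{\E\nn{\wh\theta-\Pi^*\mu}^2}{\sigma_*^2}.
\]
Expectations are over design and noise. The infimum is over all $\R^n$-valued functions of $(\mathbf{X},\mathbf{Y})$. They may depend on $\beta^*$, $\sigma_*$ and $k$, and need not be rearrangements of $\mu$. The part of $\mathbf{X}$ orthogonal to $\beta^*$ is independent of $(\mu,\mathbf{Y})$, so by Jensen's inequality it suffices to consider functions of $(\mu,\mathbf{Y})$.

\subsection{Two sources of error}\label{subsec:sources}
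The following informal picture motivates our definitions. If a re-paired response could be given an arbitrary fitted value, \eqref{eq:map} would flag index $i$ exactly when $(y_i-\mu_i)^2>2\gamma\sigma_*^2$. For $\gamma$ somewhat above $L$, far fewer than $k$ correct pairs are flagged, and two sources of error remain.

\vskip1ex
\noindent(I) \emph{Undetected mismatches}. At a mismatched index, $(\mu_{\pi^*(i)}-\mu_i)/\sigma_*$ is distributed as $\Delta$. Small discrepancies go unnoticed, at an average cost of
\[
\Psi(S,\gamma)=\E[\Delta^2\,\I(\Delta^2\le2\gamma)]=2S\,\p(\chi_3^2\le\gamma/S).
\]
The form of the Gaussian density shows that $\Psi(S,\gamma)\asymp\min\{S,\gamma^{3/2}/\sqrt S\}$ and that, for $a\ge1$,
\begin{equation}\label{eq:psi}
\Psi(S,\gamma)\le\Psi(S,a\gamma)\le a^{3/2}\Psi(S,\gamma),\qquad \Psi(aS,\gamma)\ge a^{-1/2}\Psi(S,\gamma).
\end{equation}

\noindent(II) \emph{Re-pairing of detected mismatches}. The flagged observations are re-paired by matching order statistics, and the noise disturbs their order. Let $G(u)=u\Phi(u)+\phi(u)=\int_{-\infty}^u\Phi$. Let $\kappa(a,u)=\p(P_1>P_2)$ for independent Poisson variables $P_1,P_2$ with means $aG(u)$ and $aG(-u)$, and define
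\[
\rho(\lambda)=4\int_\R\int_\R G(-u)\,\kappa(\lambda\phi(z),u)\,\phi(z)\,du\,dz,\qquad\lambda\ge0.
\]
\begin{prop}\label{prop:sort}
The function $\rho$ is bounded, and $\rho(\lambda)\to1$ as $\lambda\to\infty$. The ratio $\rho(\lambda)/\lambda$ extends to a positive continuous function on $[0,\infty)$ with value $\frac83\phi(0)^2$ at zero.

Moreover, let $y_i=\theta_i+\eps_i$, $1\le i\le m$, with independent $\theta_i\sim N(0,S)$ and $\eps_i\sim N(0,1)$. Let $\wt\theta_i$ be the order statistic of $\theta$ whose rank is the rank of $y_i$. If $m\le k$, $k\to\infty$ and $k=O(\sqrt S)$, then
\[
\E\nn{\wt\theta-\theta}^2=m\,\rho(m/\sqrt S)+o(k^2/\sqrt S).
\]
\end{prop}
\noindent Adding the two contributions suggests that the risk with $k$ mismatches is
\begin{equation}\label{eq:F}
\F(k,S,\gamma)=k\Big\{\Psi(S,\gamma)+\rho(k/\sqrt S)\,\p(\Delta^2>2\gamma)\Big\}.
\end{equation}
The difficulty in proving this is that the permutation constraint couples all coordinates. Leaving one mismatch in place withholds a value that another response needs, and one falsely flagged index can shift a long stretch of the sorted matching.

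\section{Theoretical Results}\label{sec:theory}
\noindent{\bfseries Finite-sample bounds}. The first result holds without restrictions on $n$, $k$ or $S$. Put
\[
r(k,S,\gamma)=\min\Big\{S,\frac{\gamma^{3/2}}{\sqrt S}\Big\}+\min\Big\{S,1,\frac{k}{\sqrt S}\Big\}.
\]
\begin{theo}\label{theo:rate}
Consider model \eqref{eq:model} with $\pi^*\in\mathcal{P}_k(n)$, and let $\gamma\ge30L$.
\begin{itemize}
\item[(a)] Conditionally on any design, with probability at least $1-(k/en)^k\ge1-1/n$,
\[
\dH(\wh\Pi,I_n)\le2k\qquad\text{and}\qquad\nn{(\wh\Pi-\Pi^*)\mu}^2\le6\sigma_*^2k\gamma .
\]
\item[(b)] $R(\wh\Pi,\pi^*)\lesssim k\,r(k,S,\gamma)$. More generally, replace $(\beta^*,\sigma_*)$ in \eqref{eq:map} by any estimates $(\check\beta,\check\sigma)$, possibly computed from the same data. Let $\mathcal{A}$ be the event that $\nn{\mathbf{X}(\check\beta-\beta^*)}_\infty\le\sigma_*$ and $1/2\le\check\sigma^2/\sigma_*^2\le2$. Then $\E[\nn{(\wh\Pi-\Pi^*)\mu}^2\,\I(\mathcal{A})]\lesssim\sigma_*^2\,k\,r(k,S,\gamma)$.
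\item[(c)] Conversely, $R^*(n,k,S)\gtrsim k\,r(k,S,L)$.
\end{itemize}
\end{theo}
\noindent Part (a) removes the factor $\sqrt S$ from the condition on $\gamma$, and hence from \eqref{eq:old}. Its proof is the usual one for $\ell_0$-penalties (cf.~\cite{BM01}). Parts (b) and (c) show that $\gamma=30L$ is rate-optimal, and that the familiar order $kL$ is the true one only when $S\asymp L$. For instance, if $L^3\le S\le k^2$, the minimax risk is of the order $k$, whereas \eqref{eq:old} gives $\sqrt S\,kL$.

\vskip1.5ex
\noindent{\bfseries Exact risk}. The next theorem confirms formula \eqref{eq:F}.
\begin{theo}\label{theo:exact}
Fix $\delta>0$, and suppose that $\gamma\to\infty$, $\gamma\ge(1+\delta)L$ and $\gamma^2\ll k$. Then, uniformly over $S>0$ and $\pi^*\in\mathcal{P}_k(n)$, with $m=\dH(\pi^*,\id)$,
\begin{equation}\label{eq:exact}
R(\wh\Pi,\pi^*)=\F(m,S,\gamma)+o\big(\F(k,S,\gamma)\big),\qquad \E\big|\{i:\pi^*(i)=i,\ \wh\pi(i)\ne i\}\big|=o(k).
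\end{equation}
\end{theo}
\noindent In particular, every permutation with exactly $k$ mismatches has risk $(1+o(1))\F(k,S,\gamma)$, whatever its cycle structure. The second assertion improves the sparsity level $2k$ in \eqref{eq:old} to $(1+o(1))k$ with probability tending to one. The theorem also shows that the growth of \eqref{eq:old} with $S$ is not only an artifact of its proof. If $k\ll n$ and $L^3\le S\ll k/L^2$, the choice $\gamma=216\sqrt S L$ has worst-case risk of the order $kS^{1/4}L^{3/2}$, while the minimax risk is of the order $k$.

\vskip1.5ex
\noindent{\bfseries Exact minimaxity}. Our main result matches \eqref{eq:exact} with a lower bound for all estimators.
\begin{theo}\label{theo:minimax}
Suppose that $\log^2n\ll k\ll n$. For every sequence $S\ll k^2$,
\[
R^*(n,k,S)=(1+o(1))\,k\,\big\{\Psi(S,L)+\p(\Delta^2>2L)\big\}.
\]
For such $S$ and fixed $\delta>0$, the MAP estimator with $\gamma=(1+\delta)L$ has worst-case risk at most $((1+\delta)^{3/2}+o(1))R^*(n,k,S)$. Moreover, there is a sequence $\gamma=(1+o(1))L$, not depending on $S$, for which \eqref{eq:exact} holds and
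\[
\max_{\pi^*\in\mathcal{P}_k(n)}R(\wh\Pi,\pi^*)=(1+o(1))\,R^*(n,k,S)\qquad\text{whenever }S\ll k^2 .
\]
\end{theo}
\noindent For this $\gamma$ and $k$ mismatches, the results combine as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline\hline
range of $S$ & asymptotic risk divided by $k$ & optimality\\
\hline
$S\ll L$ & $2S$ & exact constant\\
$S/L\to x\in(0,\infty)$ & $2x\,\p(\chi_3^2\le1/x)\,L$ & exact constant\\
$L\ll S\ll k^2$ & $1+\frac43\phi(0)L^{3/2}/\sqrt S$ & exact constant\\
$k/\sqrt S\to\lambda\in(0,\infty)$ & $\rho(\lambda)$ & rate\\
$S\gg k^2$ & $\frac83\phi(0)^2\,k/\sqrt S$ & rate\\
\hline\hline
\end{tabular}
\end{center}
The first row is the risk of leaving the data as they are, so no correction helps to first order until $S$ reaches the order $L$. For $S\gg L^3$, in contrast, there is no logarithmic price for not knowing where the mismatches are.

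\vskip1.5ex
\noindent{\bfseries Choice of the concentration parameter}. Taking $S=L$ in Theorem \ref{theo:exact} shows that $\gamma=(1+\delta)L$ loses a constant factor for each fixed $\delta>0$. For example, if $k\asymp n^a$ with $0<a<1$, the default $\gamma=\log n$ suggested in \cite{WBS} loses the factor $(1-a)^{-3/2}$ when $L\ll S\ll L^3$. An error in the other direction is far more costly, as with minimal penalties in model selection \cite{BM07}.
\begin{prop}\label{prop:small}
Fix $\delta\in(0,1)$. If $k\ll n$, $L\le S\le k^2$ and $1\le\gamma\le(1-\delta)L$, then $R(\wh\Pi,\id)\ge k\,(n/k)^{\delta-o(1)}$.
\end{prop}
\noindent Since $R^*\lesssim kL$, such a choice exceeds the minimax risk by a power of $n/k$, even on data without any mismatch.

\section{Conclusion}\label{sec:conclusion}
We have shown that a single linear assignment problem, tuned without reference to the signal strength, repairs sparsely shuffled data at the optimal rate, and over a wide range with the optimal constant. Some cases remain open. For $S\gtrsim k^2$, we have the exact risk of the MAP estimator but only the order of the minimax risk; averaging over the posterior may give a smaller constant there. We have also not determined the minimax constant for $k=O(\log^2n)$ or $k\asymp n$. Finally, it would be of interest to attain the exact constant with $k$, $\beta^*$ and $\sigma_*$ all estimated from the data.

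\appendix

\section{Auxiliary results}\label{app:aux}
By scaling, we take $\sigma_*=1$ in all proofs. Write $\theta=\Pi^*\mu$, whose entries are i.i.d.\ $N(0,S)$, and $\Delta_i=\theta_i-\mu_i$. For $\pi\in\mathcal{P}(n)$, let
\[
T_\pi=\{i:\pi(i)\ne i\},\qquad N_\pi=\{i:\pi(i)\ne\pi^*(i)\},\qquad h=h(\pi)=\Pi\mu-\theta .
\]
Abbreviate $T=T_{\pi^*}$, $m=|T|$, $\wh T=T_{\wh\pi}$ and $\wh h=h(\wh\pi)$. With $\tau=(\pi^*)^{-1}\circ\pi$, we have $h_i=\theta_{\tau(i)}-\theta_i$, and $\tau$ permutes $N_\pi$ without fixed points. Note also that $N_\pi\setminus T=T_\pi\setminus T$, and that $h_i=-\Delta_i$ for $i\notin T_\pi$. For $t>0$, define
\[
H_t(\pi)=\ip{\eps}{h}-\frac t2\nn h^2-\gamma|T_\pi\setminus T|+\gamma|T\setminus T_\pi| .
\]
Then $\wh\pi$ maximizes $H_1$, $H_1(\pi^*)=0$, and
\begin{equation}\label{eq:deriv}
H_t(\wh\pi)-H_1(\wh\pi)=\frac{1-t}2\,\nn{\wh h}^2 .
\end{equation}
We repeatedly use that $x_+$ and $x_+^{3/2}$ are at most $C_se^{sx}$ for any $s>0$. For example, $\nn{\Pi\mu-\mu}^2\le4\sum_{i\in T_\pi}\mu_i^2\le16S\gamma|T_\pi|+4S\sum_{i=1}^n(\mu_i^2/S-4\gamma)_+$. Hence, for any random permutation $\pi$ and any event $\mathcal{A}$,
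\begin{equation}\label{eq:lowsnr}
\E[\nn{\Pi\mu-\mu}^2\,\I(\mathcal{A})]\lesssim S\big(\gamma\E[|T_\pi|\,\I(\mathcal{A})]+ne^{-\gamma}\big).
\end{equation}

\begin{lemma}\label{lem:charge}
Let $w_1,\ldots,w_n$ be random variables that are jointly independent of $\mu$, and let $\eta,b>0$. Then
\begin{align*}
\E\max_\pi\Big\{\sum_{i\in N_\pi}w_i-\eta\nn h^2\Big\}&\le\min\Big\{\sum_i\E(w_i)_+,\ \frac1{\sqrt{\eta S}}\sum_{i\ne j}\E(w_i+w_j)_+^{3/2}\Big\},\\
\E\max_\pi\big\{b\,|T\setminus T_\pi|-\eta\nn h^2\big\}&\le\frac{k\,b^{3/2}}{\sqrt{\eta S}} .
\end{align*}
Both maxima are non-negative.
\end{lemma}
\begin{proof}
Both expressions vanish at $\pi^*$. The first is at most $\sum_i(w_i)_+$. It also equals
\[
\sum_{i\in N_\pi}\Big\{\frac{w_i+w_{\tau(i)}}2-\eta(\theta_{\tau(i)}-\theta_i)^2\Big\}\le\sum_{i\ne j}\Big(\frac{w_i+w_j}2-\eta(\theta_j-\theta_i)^2\Big)_+ .
\]
The second is at most $\sum_{i\in T}(b-\eta\Delta_i^2)_+$. Now use $\E(x-\eta\Delta^2)_+\le x_+\p(\eta\Delta^2\le x)\le x_+^{3/2}/\sqrt{\eta S}$.
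\end{proof}

\begin{lemma}\label{lem:pairs}
Take two disjoint groups of $\ell$ indices each. Retain each index with probability $p$, independently of the others and of $\mu$. Let $0<a\le\sqrt S$ and $0\le b\le2\sqrt S$. One can form disjoint pairs $(i,j)$ of retained indices, with $i$ in the first group, $j$ in the second and $|\mu_j-\mu_i-b|\le a$, whose expected number is $\gtrsim\min\{\ell p,(\ell p)^2a/\sqrt S\}$.
\end{lemma}
\begin{proof}
For $1\le l\le\lceil\sqrt S/a\rceil$, let $J_l=((l-1)a,la]$, and form as many pairs as possible with $\mu_i\in J_l$ and $\mu_j\in J_l+b$. All these intervals lie in $[0,4\sqrt S]$. The numbers of candidates on the two sides are thus independent, and each dominates a binomial variable $Z$ with mean $\nu=\ell p\,\phi(4)a/\sqrt S$. Their minimum has expectation at least $\sum_{j\ge1}\p(Z\ge j)^2\ge\min\{\nu,\nu^2\}/8$. Here we used $\p(Z\ge1)\ge\nu/2$ for $\nu\le1$, and $\p(Z\ge\lfloor\nu\rfloor)\ge1/2$ otherwise. Summing over $l$ gives the claim.
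\end{proof}

\section{Proof of Proposition \ref{prop:sort}}
Let $\eps,\eps'$ be independent $N(0,1)$ variables. Then $G(u)=\E(u-\eps)_+$, $G(u)-G(-u)=u$, and
\[
\int_0^\infty G(-u)\,du=\frac14,\qquad\int_\R G(u)G(-u)\,du=\frac{\E(\eps'-\eps)_+^3}6=\frac{2\sqrt2}3\phi(0),\qquad\int_\R\phi^2=\frac{\phi(0)}{\sqrt2}.
\]
Conditioning on $P_1+P_2$ and applying Markov's inequality gives $\kappa(a,u)\le2G(u)/(G(u)+G(-u))$. Hence $G(-u)\kappa(a,u)\le2G(-|u|)$, which is integrable. As $a\to\infty$, $\kappa(a,u)\to\I(u>0)$ for $u\ne0$. So $\rho$ is bounded and tends to $1$. Further, $\kappa(a,u)/a\le G(u)$, with convergence to $G(u)$ as $a\to0$. The claims on $\rho(\lambda)/\lambda$ follow by dominated convergence.

For the second part we count crossings, as in Harris' analysis of a tagged particle \cite{H65}. By symmetry,
\begin{equation}\label{eq:tail}
\E\nn{\wt\theta-\theta}^2=4m\int_0^\infty x\,\p(\wt\theta_1>\theta_1+x)\,dx .
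\end{equation}
The event in \eqref{eq:tail} says that the rank of $y_1$ exceeds $|\{j:\theta_j\le\theta_1+x\}|$. Equivalently, $Z_+>Z_-$, where
\[
Z_+=|\{j\ne1:y_j<y_1,\ \theta_j>\theta_1+x\}|,\qquad Z_-=|\{j\ne1:y_j>y_1,\ \theta_j\le\theta_1+x\}| .
\]
Condition on $\theta_1=\sqrt Sz$ and $\eps_1=u+x$. Then $Z_\pm$ are two cells of a multinomial vector with $m-1$ trials and probabilities
\[
p_\pm=\frac1{\sqrt S}\int_0^\infty\Phi(\pm u-v)\,\phi\Big(z+\frac{x\pm v}{\sqrt S}\Big)\,dv .
\]
Thus $\sqrt Sp_\pm\le G(\pm u)$, and $\sqrt Sp_\pm\to\phi(z)G(\pm u)$ as $S\to\infty$. Put $\lambda_m=m/\sqrt S$. We have $\p(Z_+>Z_-)\le\lambda_mG(u)$ and $\int_0^\infty x\phi(u+x)\,dx=G(-u)$. So \eqref{eq:tail} is $O(m\lambda_m)$, as is $m\rho(\lambda_m)$. This settles the case of bounded $m$.

Otherwise, pass to a subsequence with $m\to\infty$ and $\lambda_m\to\lambda<\infty$. If $\lambda>0$, the Poisson limit theorem gives $\p(Z_+>Z_-)/\lambda_m\to\kappa(\lambda\phi(z),u)/\lambda$. If $\lambda=0$, the limit is $\phi(z)G(u)$, since the probability lies between $\p(Z_+=1,Z_-=0)$ and $\E Z_+$. By dominated convergence, \eqref{eq:tail} divided by $m\lambda_m$ has the same limit as $\rho(\lambda_m)/\lambda_m$. \qed

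\section{Proof of Theorem \ref{theo:rate}}
\noindent\emph{Part (a)}. Since $\E e^{\eps_i^2/4}=\sqrt2$, the probability that $\sum_{i\in U}\eps_i^2>10kL$ for some set $U$ of size $k$ is at most $e^{kL}2^{k/2}e^{-5kL/2}\le e^{-kL}$. Off this event, averaging over subsets gives $\sum_{i\in U}\eps_i^2\le10L\max\{k,|U|\}$ for every $U$. Combine $H_1(\wh\pi)\ge0$ with $\ip\eps{\wh h}\le\frac14\nn{\wh h}^2+\sum_{i\in T\cup\wh T}\eps_i^2$ to obtain
\[
\tfrac14\nn{\wh h}^2+(\gamma-10L)|\wh T|\le(\gamma+10L)k .
\]
Both claims follow from $\gamma\ge30L$.

\vskip1ex
\noindent\emph{Part (b)}. It suffices to prove the general version. Here $\wh\pi$ minimizes $\frac12\nn{\mathbf{Y}-\Pi\check\mu}^2+\check\gamma|T_\pi|$, with $\check\mu=\mathbf{X}\check\beta$ and $\check\gamma=\check\sigma^2\gamma$. Let $\xi_i=|\eps_i|+1$. On $\mathcal{A}$, we have $\gamma/2\le\check\gamma\le2\gamma$, and $y_i-\check\mu_{\pi(i)}$ is within $\xi_i$ of $-h_i(\pi)$. Therefore
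\[
\tfrac12h_i^2-\xi_i^2\le(y_i-\check\mu_{\pi(i)})^2\le2h_i^2+2\xi_i^2,\qquad(y_i-\check\mu_{\pi^*(i)})^2\le\xi_i^2 .
\]
Comparing $\wh\pi$ with $\pi^*$ gives, on $\mathcal{A}$,
\[
\tfrac14\nn{\wh h}^2\le\sum_{i\in N_{\wh\pi}}w_i+2\gamma|T\setminus\wh T|,\qquad w_i=\xi_i^2-\tfrac\gamma2\,\I(i\notin T).
\]
The $w_i$ are independent, and $\sum_i\E e^{w_i/4}\lesssim k+ne^{-\gamma/8}\lesssim k$. Hence $\sum_i\E(w_i)_+\lesssim k$ and $\sum_{i\ne j}\E(w_i+w_j)_+^{3/2}\lesssim k^2$. Both parts of Lemma \ref{lem:charge} with $\eta=1/12$ now yield
\[
\E[\nn{\wh h}^2\,\I(\mathcal{A})]\lesssim\min\{k,k^2/\sqrt S\}+k\gamma^{3/2}/\sqrt S .
\]
It remains to show that the left side is also $\lesssim kS$. Comparing $\wh\pi$ with $\id$, and using $\wh h_i=-\Delta_i$ off $\wh T$, gives on $\mathcal{A}$
\[
\tfrac14\nn{\wh h}^2+\tfrac\gamma4|\wh T|\le\sum_{i\in T}\Delta_i^2+\sum_{i=1}^n\big(\tfrac32\xi_i^2-\tfrac\gamma4\big)_+ .
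\]
The right side has expectation $\lesssim kS+ne^{-\gamma/24}\le k(S+1)$. This suffices for $S\ge1$. For $S<1$, it gives $\gamma\E[|\wh T|\,\I(\mathcal{A})]\lesssim k$, and we conclude by \eqref{eq:lowsnr} and $\E\nn{\theta-\mu}^2\le2kS$.

\vskip1ex
\noindent\emph{Part (c)}. We bound the Bayes risk from below under two priors on $\mathcal{P}_k(n)$.

For the first, let $M=\lfloor n/k\rfloor$, and fix $\lfloor k/2\rfloor$ disjoint blocks, each made of $M$ disjoint pairs. Independently in each block, do nothing with probability $1/2$, and otherwise swap a uniformly chosen pair. Fix a pair $\{i,j\}$ and put $\zeta=\mu_j-\mu_i$. Condition on $\mu$ and on the choices in the other blocks. Let $p_0$ be the density of $\mathbf{Y}$ if the block is untouched, and $p_1$ its density if this pair is swapped. The two values of $(\theta_i,\theta_j)$ are at squared distance $2\zeta^2$. So the Bayes risk on these two coordinates is at least
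\begin{equation}\label{eq:twopoint}
\zeta^2\int\min\Big\{\frac{p_0}2,\frac{p_1}{2M}\Big\}\ge\frac{\zeta^2}{2eM}\int p_1\,\I(p_1\le eMp_0)\ge\frac{\zeta^2}{4eM}\,\I\big(\zeta^2\le\log(eM)\big),
\end{equation}
because $\log(p_1/p_0)\sim N(\zeta^2,2\zeta^2)$ under $p_1$. Now sum over pairs and average over $\mu$. Since $\log(eM)\ge\max\{1,L-\log2\}\ge L/2$, we get $R^*\gtrsim k\Psi(S,L/4)\asymp k\min\{S,L^{3/2}/\sqrt S\}$.

For the second prior, let $\pi^*$ be a uniform permutation of $[k]$. Apply Lemma \ref{lem:pairs} inside $[k]$ with $\ell=\lfloor k/2\rfloor$, $p=1$, $a=\min\{1,\sqrt S\}/3$ and $b=2a$. This gives disjoint pairs, depending on $\mu$, with $a\le\zeta\le1$. Generate $\pi^*$ as $\pi_1\circ\pi_0$, where $\pi_0$ is uniform and $\pi_1$ swaps each of these pairs independently with probability $1/2$. Given $\mu$, the result is still uniform. After revealing $\pi_0$, each pair poses the problem \eqref{eq:twopoint} with $M=1$. Hence
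\[
R^*\gtrsim a^2\min\{k,k^2a/\sqrt S\}\asymp k\min\{S,1,k/\sqrt S\}.
\]
Averaging the two lower bounds completes the proof. \qed

\section{Proof of Theorem \ref{theo:exact}}
It suffices to consider an arbitrary sequence $(S,\pi^*)$. After passing to a subsequence, one of the following holds, with a constant $c>0$:
\[
\text{(I) } S\ll\gamma,\qquad\text{(II) } c\gamma\le S\ll k^2,\qquad\text{(III) } S\ge ck^2 .
\]
In cases (II) and (III), we estimate the value $\max H_t$ for $t$ near $1$ and read off the loss from \eqref{eq:deriv}. This is the convexity argument known in statistical mechanics as Griffiths' lemma. Constants may depend on $c$, $\delta$ and other fixed parameters.

Fix $\alpha\in(0,1/2)$ with $(1-\alpha)^3(1+\delta)>1$, and put $s=(1-\alpha)^2$. Since $n\le ke^{\gamma/(1+\delta)}$, we have $ne^{-s(1-\alpha)\gamma}=o(k)$. Throughout, $t\ge1-\alpha$ is fixed. Then $s<t$, so that
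\begin{equation}\label{eq:null}
\E\sum_{i\notin T}\Big(\frac{\eps_i^2}{2t}-(1-\alpha)\gamma\Big)_+\lesssim ne^{-s(1-\alpha)\gamma}=o(k).
\end{equation}
An index $i\in T\cap T_\pi$ contributes at most $\eps_i^2/(2t)$ to $H_t(\pi)$, and an index $i\in T_\pi\setminus T$ at most $\eps_i^2/(2t)-\gamma$. An index $i\in T\setminus T_\pi$ contributes exactly $\eps_i^2/(2t)+\gamma-\frac t2(\Delta_i+\eps_i/t)^2$. The centered Gaussian variable $\Delta_i+\eps_i/t$ has larger variance than $\Delta$. Together with \eqref{eq:null}, this shows that for all $S$,
\begin{equation}\label{eq:upper}
\E H_t(\wh\pi)+\alpha\gamma\E|\wh T\setminus T|\le m\,u(t)+o(k),\qquad u(t)=\frac1{2t}+\E\Big(\gamma-\frac t2\Delta^2\Big)_+ .
\end{equation}

\subsection*{Case (I)}
Let $g=\wh\Pi\mu-\mu$. Comparison with $\id$ gives $\frac12\nn g^2+\gamma|\wh T|\le\ip g{\mathbf{Y}-\mu}$. With $t=1-\alpha$, it follows that
\[
\frac\alpha2\nn g^2+\alpha\gamma|\wh T|\le\sum_{i=1}^n\Big(\frac{(y_i-\mu_i)^2}{2t}-(1-\alpha)\gamma\Big)_+ .
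\]
For $i\in T$, we have $y_i-\mu_i\sim N(0,1+2S)$ with $1+2S\ll\gamma$, so the summand has expectation $o(1+S)$. By \eqref{eq:null}, $\E\nn g^2+\gamma\E|\wh T|=o(k(1+S))$. Thus $\E|\wh T|=o(k)$ and $\E\nn g^2=o(kS)$, where for $S<1$ we use \eqref{eq:lowsnr}. Since $\E\nn{\theta-\mu}^2=2mS$, the risk is $2mS+o(kS)$. This is \eqref{eq:exact}, because $\Psi(S,\gamma)\sim2S$, $\rho$ is bounded, and $\p(\Delta^2>2\gamma)\le S/\gamma$.

\subsection*{Case (II)}
Write $\Psi=\Psi(S,\gamma)\asymp\gamma^{3/2}/\sqrt S$. Split $T$ into $A=\{i\in T:\Delta_i^2>2\gamma\}$ and $B=T\setminus A$. These sets depend only on $\mu$, and $\p(\Delta^2\le2\gamma)\lesssim\Psi/\gamma$, so $\E|B|\lesssim k\Psi/\gamma$.

For two real families of equal size, let $D_p(a,b)=\sum_j|a_{(j)}-b_{(j)}|^p$. We use two standard facts \cite{BL19}. For $p\ge1$, matching order statistics minimizes this cost among all bijections. Also, $D_1(a,b)=\int_\R|\sum_i\{\I(a_i\le x)-\I(b_i\le x)\}|\,dx$.

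\begin{lemma}\label{lem:match}
In case (II), $\E D_2(y_A,\mu_A)=o(k(1+\Psi))$.
\end{lemma}
\begin{proof}
We have $D_2(y_A,\mu_A)\le2D_2(y_A,\theta_A)+2D_2(\theta_A,\mu_A)$. We bound both terms through the Cauchy--Schwarz inequality $\E D_2\le(\E D_1\,\E D_3)^{1/2}$.

First consider pairs $(a_i,b_i)$, $i\in T$, each distributed as a pair $(a_0,b_0)$ and each independent of all but at most two of the others. The sum in the formula for $D_1$ has variance at most $3k\,p(x)$, where $p(x)$ is the probability that $x$ lies between $a_0$ and $b_0$. Moreover, $(\int\sqrt p)^2\le4\sqrt S\int p(x)(1+x^2/S)\,dx$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:D1}
\E D_1(a,b)\le k\int|\p(a_0\le x)-\p(b_0\le x)|\,dx+\Big(12k\sqrt S\,\E\Big[|a_0-b_0|\Big(1+\frac{a_0^2+b_0^2}S\Big)\Big]\Big)^{1/2}.
\end{equation}

\emph{The term $D_2(y_A,\theta_A)$.} With $(a_i,b_i)=(y_i,\theta_i)$, \eqref{eq:D1} gives $\E D_1(y_T,\theta_T)\lesssim k/\sqrt S+(k\sqrt S)^{1/2}=o(k)$. The integral formula shows that $D_1(y_A,\theta_A)\le D_1(y_T,\theta_T)+\sum_{i\in B}|\eps_i|$. Also, $D_3(y_A,\theta_A)\le\sum_{i\in T}|\eps_i|^3$. Therefore
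\[
\E D_2(y_A,\theta_A)\lesssim k\,(o(1)+\Psi/\gamma)^{1/2}=o(k(1+\Psi)).
\]

\emph{The term $D_2(\theta_A,\mu_A)$.} Let $(a_i,b_i)=(\theta_i,\mu_i)\,\I(i\in B)$. Since $\theta_T$ is a rearrangement of $\mu_T$, the integral formula gives $D_1(\theta_A,\mu_A)=D_1(a,b)$. The pair $(a_i,b_i)$ depends only on $(\mu_{\pi^*(i)},\mu_i)$, so \eqref{eq:D1} applies. Its first term vanishes by exchangeability. Since $\theta_i+\mu_i$ is independent of $\Delta_i$, the expectation in its second term is at most $\sqrt{2\gamma}\,\p(\Delta^2\le2\gamma)(2+\gamma/S)\lesssim\gamma/\sqrt S$. Thus $\E D_1(\theta_A,\mu_A)\lesssim\sqrt{k\gamma}$.

To bound $D_3$, follow the cycle of $\pi^*$ from $i\in A$ until it first returns to $A$, at an index $i'$. Let $\ell_i\ge0$ be the number of elements of $B$ passed on the way. The map $i\mapsto i'$ is a bijection of $A$, and $|\theta_i-\mu_{i'}|\le\ell_i\sqrt{2\gamma}$. The event $\{i\in A,\ \ell_i=\ell\}$ forces $\ell+1$ prescribed distinct entries of $\mu$ to have successive differences at most $\sqrt{2\gamma}$ in absolute value. Its probability is therefore at most $q^\ell$, where $q=\p(|\mu_1|\le\sqrt{2\gamma})\lesssim\sqrt{\gamma/S}$. As $S\ge c\gamma$, $q$ is bounded away from $1$. Hence
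\[
\E D_3(\theta_A,\mu_A)\le k(2\gamma)^{3/2}\sum_{\ell\ge1}\ell^3q^\ell\lesssim k\sqrt\gamma\,\Psi .
\]
Consequently, $\E D_2(\theta_A,\mu_A)\lesssim k\sqrt\Psi\,(\gamma^2/k)^{1/4}=o(k(1+\Psi))$.
\end{proof}

Let $\wt\pi$ match the order statistics of $y_A$ and $\mu_A$ and fix all other indices. Then
\[
H_1(\wh\pi)\ge H_1(\wt\pi)\ge\sum_{i\in B}\Big(\gamma-\eps_i\Delta_i-\frac{\Delta_i^2}2\Big)+\frac12\sum_{i\in A}\eps_i^2-\frac12D_2(y_A,\mu_A).
\]
The two sums have total expectation $m\,u(1)-\frac12\E|B|$. By Lemma \ref{lem:match},
\begin{equation}\label{eq:lower}
\E H_1(\wh\pi)\ge m\,u(1)-o(k(1+\Psi)).
\end{equation}
Comparing with \eqref{eq:upper} at $t=1$, and using $\Psi\le2\gamma$, gives $\E|\wh T\setminus T|=o(k)$.

The function $u$ is convex, with $u'(t)=-\frac12\{t^{-2}+\Psi(S,\gamma/t)\}$. So \eqref{eq:deriv}, \eqref{eq:upper} and \eqref{eq:lower} imply
\[
\frac{1-t}2\E\nn{\wh h}^2\le\frac{1-t}2\,m\,\{t^{-2}+\Psi(S,\gamma/t)\}+o(k(1+\Psi)).
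\]
This bounds the risk from above for $t<1$ and from below for $t>1$. Let $n\to\infty$ and then $t\to1$, and use \eqref{eq:psi}. We obtain $\E\nn{\wh h}^2=m(1+\Psi)+o(k(1+\Psi))$. This is \eqref{eq:exact}, because $m\rho(m/\sqrt S)=m+o(k)$ for all $m\le k$ by Proposition \ref{prop:sort}, and $\p(\Delta^2\le2\gamma)=o(\Psi)$.

\subsection*{Case (III)}
Here $u(1)\le\frac12+\gamma^{3/2}/\sqrt S=O(1)$. So \eqref{eq:upper} and $H_1(\wh\pi)\ge0$ give $\E|\wh T\setminus T|=o(k)$. Put $\omega=k^2/\sqrt S$. Since $\gamma^{3/2}\ll k$, Proposition \ref{prop:sort} gives $\F(k,S,\gamma)\asymp\omega$ and $\F(m,S,\gamma)=m\rho(m/\sqrt S)+o(\omega)$.

We compare with an oracle that knows $T$. Let
\[
V(t)=\max_{\pi:\,T_\pi\subseteq T}\Big\{\ip\eps h-\frac t2\nn h^2\Big\},
\]
and let $h^t$ be the value of $h$ at the maximizer. The maximizer matches the order statistics of $(t\theta_i+\eps_i)_{i\in T}$ with those of $\mu_T$. Proposition \ref{prop:sort}, applied with $t^2S$ in place of $S$, gives
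\begin{equation}\label{eq:oracle}
\E\nn{h^t}^2=t^{-2}\,m\,\rho\big(m/(t\sqrt S)\big)+o(\omega).
\end{equation}

\begin{lemma}\label{lem:dual}
In case (III), for each fixed $\eta>0$, $\E\max_\pi H_{t+4\eta}(\pi)\le\E V(t)+o(\omega)$.
\end{lemma}
\begin{proof}
We construct a Lipschitz dual (Kantorovich) potential. Fix $K>0$, and let $T_K=\{i\in T:|\eps_i|\le K\}$ and $z_i=t\theta_i+\eps_i$. The order statistics over $T_K$ satisfy $|z_{(j)}-t\theta_{(j)}|\le K$. Let $f$ interpolate the points $(\theta_{(j)},z_{(j)})$ linearly, with slope $t$ outside their range; if $T_K$ is empty, let $f(x)=tx$. Then $f$ is non-decreasing and $|f(x)-tx|\le K$. Thus $v(x)=\int_0^x(f(x')-tx')\,dx'$ is $K$-Lipschitz. For $i\in[n]$, put
\[
q_i(x)=\eps_i(x-\theta_i)-\frac t2(x-\theta_i)^2-v(x)+v(\theta_i).
\]
For every permutation, the terms involving $v$ cancel in the sum, so $\ip\eps h-\frac t2\nn h^2=\sum_iq_i(\theta_{\tau(i)})$.

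We have $q_i'(x)=z_i-f(x)$. If $i\in T_K$ and $z_i=z_{(j)}$, then $q_i$ is therefore maximized over $\R$ at $\theta_{(j)}$. These maximizers define a permutation $\tau_0$ of $T_K$, and $\pi^*\circ\tau_0$ is feasible for $V(t)$. Hence $\sum_{i\in T_K}\max q_i\le V(t)$. For $i\notin T_K$, we have $q_i(\theta_i)=0$ and $\max q_i\le(|\eps_i|+K)^2/(2t)$. Altogether, for every $\pi$,
\[
H_t(\pi)\le V(t)+\sum_{i\in N_\pi}w_i+\gamma|T\setminus T_\pi|,\qquad w_i=\frac{(|\eps_i|+K)^2}{2t}\,\I(i\notin T_K)-\gamma\,\I(i\notin T).
\]
Subtract $2\eta\nn h^2$ and apply both parts of Lemma \ref{lem:charge}:
\[
\E\max_\pi H_{t+4\eta}(\pi)\le\E V(t)+\frac1{\sqrt{\eta S}}\Big\{\sum_{i\ne j}\E(w_i+w_j)_+^{3/2}+k\gamma^{3/2}\Big\}.
\]
For $i\in T$, we have $0\le w_i\le2t^{-1}\eps_i^2\,\I(|\eps_i|>K)$. So pairs inside $T$ contribute at most $e_Kk^2$ to the sum, where $e_K$ does not depend on $n$ and $e_K\to0$ as $K\to\infty$. The $w_i$ are independent and $s<t$, so the other pairs contribute at most $C_K(k+ne^{-s\gamma})ne^{-s\gamma}=o(k^2)$. Finally, $k\gamma^{3/2}=o(k^2)$. Let $n\to\infty$ and then $K\to\infty$.
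\end{proof}

We have $H_1(\wh\pi)\ge V(1)\ge V(t)-\frac{1-t}2\nn{h^t}^2$. So \eqref{eq:deriv} and Lemma \ref{lem:dual} give
\[
(1-t-4\eta)\,\E\nn{\wh h}^2\le(1-t)\,\E\nn{h^t}^2+o(\omega).
\]
This bounds the risk from above when $t+4\eta<1$, and from below when $t>1$. Insert \eqref{eq:oracle}, and let $n\to\infty$, then $\eta\to0$, and then $t\to1$. Since $\rho(\lambda)/\lambda$ is uniformly continuous on bounded intervals, $\E\nn{\wh h}^2=m\rho(m/\sqrt S)+o(\omega)$. \qed

\section{Proof of Theorem \ref{theo:minimax}}
Write $\mathsf{M}=k\{\Psi(S,L)+\p(\Delta^2>2L)\}$.

\vskip1ex
\noindent\emph{Upper bound}. Theorem \ref{theo:exact} applies to $\gamma=(1+\delta)L$ for every fixed $\delta>0$. Its error terms are uniform in $S$ and $\pi^*$. By a diagonal argument, \eqref{eq:exact} thus also holds along some sequence $\delta=\delta_n\downarrow0$ that does not depend on $S$. If $S\ll k^2$, then $\max_{m\le k}m\rho(m/\sqrt S)=(1+o(1))k$. By \eqref{eq:psi}, the worst-case risk is at most $((1+\delta)^{3/2}+o(1))\mathsf{M}$, both for fixed $\delta$ and for $\delta_n$. It remains to prove $R^*\ge(1-o(1))\mathsf{M}$.

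\vskip1ex
\noindent\emph{Reduction to $S\to\infty$}. After division by $\sqrt S$, the signal has unit variance and the noise has variance $1/S$. An estimator can always add noise to the data, so $R^*(n,k,S)/S$ is non-increasing in $S$. Since $\mathsf{M}\sim2kS$ uniformly for $S\le\sqrt L$, we may assume $\sqrt L\le S\ll k^2$.

\vskip1ex
\noindent\emph{Comparison with independent coordinates}. Let $U$ be a uniform subset of $[n]$ of size $k$, and let $\pi^*$ permute $U$ uniformly. Each pair $(\mu_i,\theta_i)$ then has the following law: with probability $p=(k-1)/n$, its entries are independent $N(0,S)$ variables, and otherwise they are equal. We show that the dependence between the pairs is of little help. Comparisons of this kind are familiar from compound decision theory \cite{GR09,HNW24}.

Let $Y^t=\sqrt t\,\theta+\eps$. Define the mutual information $J(t)=I(\theta;Y^t\,|\,\mu)$ and the Bayes risk $\mmse(t)=\E\nn{\theta-\E[\theta\,|\,\mu,Y^t]}^2$. Let $J_1$ and $\mmse_1$ be the same quantities for the single triple $(\mu_1,\theta_1,Y^t_1)$. We claim that, for fixed $t$,
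\begin{equation}\label{eq:info}
0\le nJ_1(t)-J(t)=o(k).
\end{equation}
Writing both terms as differences of entropies shows that $nJ_1(t)-J(t)$ is the Kullback--Leibler divergence between the joint law of $(\mu_i,Y_i^t)_{i\le n}$ and the product of its $n$ marginals. The product law arises by including each index in $U$ independently with probability $p$, and drawing $\theta_U$ independently of $\mu$. By data processing and the chain rule, the divergence is at most
\[
-\log\p(\mathrm{Bin}(n,p)=k)+I(\mu_U;Y_U^t),
\]
where $U$ is now a fixed set of size $k$. The binomial law has its mode at $k-1$, and its mass at $k$ is $(k-1)/k$ times its mass there. So the first term is at most $\log(2n+2)=o(k)$.

For the second term, partition $\R$ into intervals of a fixed length $a>0$, with probabilities $p_l$ under $N(0,S)$. Let $Z=(Z_l)$ be the histogram of $\mu_U$, and let $W$ list the interval containing each $\theta_i$, $i\in U$. Then $Z$ is a function of $W$. Given $Z$, the list $W$ is a uniform arrangement, independent of $\mu_U$. Hence, with $\mathrm{Ent}$ denoting Shannon entropy,
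\[
I(\mu_U;Y_U^t)\le\mathrm{Ent}(Z)+I(\mu_U;Y_U^t\,|\,W)\le\mathrm{Ent}(Z)+I(\theta_U;Y_U^t\,|\,W)\le\mathrm{Ent}(Z)+\frac{tka^2}2 .
\]
The last step is the capacity bound for the Gaussian channel. A variable on $\{0,1,\ldots\}$ with mean $\nu$ has entropy at most $\log(1+\nu)+\nu\log(1+1/\nu)\le2\sqrt\nu$. Thus
\[
\mathrm{Ent}(Z)\le2\sum_l\sqrt{kp_l}\lesssim(k\sqrt S/a)^{1/2}=o(k).
\]
Letting $a\to0$ after $n\to\infty$ proves \eqref{eq:info}.

The identity of Guo, Shamai and Verd\'u \cite{GSV05} states that, for a square-integrable random vector $\vartheta$ independent of $\eps$,
\[
I(\vartheta;\sqrt t\,\vartheta+\eps)=\frac12\int_0^t\E\nn{\vartheta-\E[\vartheta\,|\,\sqrt x\,\vartheta+\eps]}^2\,dx .
\]
The integrand is non-increasing in $x$. We apply this conditionally on $\mu$, and on $\mu_1$. For fixed $t>1$, \eqref{eq:info} gives
\begin{equation}\label{eq:reduce}
R^*\ge\mmse(1)\ge\frac{2\{J(t)-J(1)\}}{t-1}\ge\frac{2n\{J_1(t)-J_1(1)\}}{t-1}-o(k)\ge n\,\mmse_1(t)-o(k).
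\end{equation}

\noindent\emph{The scalar problem}. We observe $\mu_1$ and $y=\theta_1+\eps_1/\sqrt t$. Let $\E_1$ denote expectation given $\pi^*(1)\ne1$, and let $q$ be the posterior probability of that event. Given the event and the observations, $\theta_1$ has mean $by$ with $b=tS/(1+tS)$, and variance $S/(1+tS)$. By the law of total variance,
\[
\mmse_1(t)=\frac{pS}{1+tS}+\E[q(1-q)(by-\mu_1)^2]=p\Big\{\frac S{1+tS}+\E_1[(1-q)(by-\mu_1)^2]\Big\}.
\]
Bayes' formula gives $q/(1-q)\le\frac p{1-p}\exp(t(y-\mu_1)^2/2)$. Since $p\le e^{1-L}$ and $t>1$, we have $q\to0$ uniformly on $\{(y-\mu_1)^2\le2L/t^2\}$. Under $\E_1$, $y-\mu_1\sim N(0,2S+1/t)$, and $\E_1(y-by)^2\to0$ as $S\to\infty$. Minkowski's inequality and \eqref{eq:psi} yield
\[
\E_1[(1-q)(by-\mu_1)^2]\ge(1-o(1))\Big(\Psi\big(S+\tfrac1{2t},\tfrac L{t^2}\big)^{1/2}-o(1)\Big)_+^2\ge t^{-3}\Psi(S,L)-o(1+\Psi(S,L)).
\]
Also, $S/(1+tS)\to1/t$. So \eqref{eq:reduce} gives $R^*\ge(t^{-3}-o(1))\,k\,(1+\Psi(S,L))\ge(t^{-3}-o(1))\,\mathsf{M}$. Letting $t\downarrow1$ completes the proof. \qed

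\section{Proof of Proposition \ref{prop:small}}
Let $\pi^*=\id$ and $b=\{2(1-\delta)L+2\}^{1/2}\le2\sqrt S$. Take two disjoint groups of $\lfloor n/2\rfloor$ indices. Retain $i$ in the first group if $\eps_i\ge b$, and $j$ in the second if $\eps_j\le-b$. The retention probability $p=\Phi(-b)$ satisfies $np=k(n/k)^{\delta-o(1)}$, which eventually exceeds $\sqrt S$. Lemma \ref{lem:pairs} with $a=1$ provides disjoint pairs, $\gtrsim np$ in expectation, for which $\zeta=\mu_j-\mu_i$ lies in $[b-1,b+1]$. Swapping such a pair increases $H_1$ by
\[
\zeta(\eps_i-\eps_j)-\zeta^2-2\gamma\ge b^2-(b-\zeta)^2-2\gamma\ge1 .
\]
Swapping all of them shows that $\E H_1(\wh\pi)\gtrsim np$. On the other hand, $\gamma\ge1$ implies
\[
\E H_{2L}(\wh\pi)\le n\,\E\Big(\frac{\eps_1^2}{4L}-1\Big)_+\le n\,\E e^{\eps_1^2/4-L}\le k .
\]
By \eqref{eq:deriv}, $L\,\E\nn{\wh h}^2\ge\E H_1(\wh\pi)-k$. The claim follows since $L=(n/k)^{o(1)}$. \qed

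\end{document}
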